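# The Lowest Unique Positive Integer Game: Uniqueness of Symmetric Equilibrium and Convergence of Fictitious Play

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the lowest unique positive integer (LUPI) game with a fixed number $N\ge3$ of players who each submit one number. The prize may be any positive, nonincreasing function of the winning number, so single-bid lowest unique bid auctions are included. We prove that the game has exactly one symmetric equilibrium for every $N$, whether the set of numbers is finite or infinite. With finitely many numbers, this equilibrium is the unique minimizer of the payoff to a best response, and that payoff falls along the best response dynamic. It follows that beliefs in single-population fictitious play converge to equilibrium from any initial condition. Behavior also converges, almost surely, under a rule whose only feedback is the winning numbers and their prizes. These results cannot be obtained from the theory of stable games, since we show that LUPI is not in general stable. They rest instead on two inequalities for random allocations in which no cell is occupied exactly once.

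JEL CLASSIFICATION: C72, C73, D44.

KEYWORDS: Lowest unique positive integer game; Lowest unique bid auction; Mixed equilibrium; Uniqueness; Fictitious play; Best response dynamic; Stable game.

## 1 Introduction

A mixed equilibrium is a convincing prediction for a large population if there is no competing prediction and if adaptive players are drawn to it. The LUPI game is one of the few settings in which such a prediction has been tested on field data. Players choose positive integers simultaneously, and the prize goes to the lowest number chosen by exactly one player. Östling, Wang, Chou and Camerer (2011) found that play in a Swedish lottery with these rules came close to equilibrium within seven weeks.

Their theory assumes a Poisson distributed number of players. This makes the counts on different numbers independent and reduces the equilibrium conditions to a one-step recursion. With a fixed number of players the counts are dependent and the recursion is lost. To our knowledge it has remained open whether the symmetric equilibrium is unique for every $N$.

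Our starting point is the preliminary paper of Mohlin, Östling and Wang (2012). They state uniqueness for fixed $N$ as their Proposition 10, and later in the same appendix as a conjecture. Their argument is that LUPI is a stable game in the sense of Hofbauer and Sandholm (2009), which would also imply convergence of best response learning. It relies on their Lemma 1, according to which a real matrix with distinct negative eigenvalues is negative definite. This is false for nonsymmetric matrices, and Example 1 below shows that LUPI need not be stable.

In this paper we establish uniqueness and convergence by another route. For every $N\ge3$ and all positive, nonincreasing prizes we prove the following.

1. There is exactly one symmetric equilibrium. With finitely many numbers this remains true if players may stay out to save an entry fee (Proposition 2).
2. With finitely many numbers and no entry decision, the equilibrium uniquely minimizes the payoff to a best response. It attracts all solutions of the best response dynamic and all belief sequences of single-population fictitious play (Propositions 3 and 4).
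3. Under the same restrictions, a population that observes only winning numbers and their prizes can learn the equilibrium almost surely (Proposition 5).

The idea is that best responses are also the choices that do most harm to best responses. We show that the best responses in use can be given positive weights so that their weighted winning probability is reduced equally by extra play on any one of them. It is reduced by less, if at all, by extra play on any other number in use.

The difficulty is that extra play on a low number has two effects on higher numbers. It may create a winner, or it may knock one out. We prove that once the first effect dominates at some best response $l$, the low number harms later best responses no more than $l$ itself does.

There is a small literature on LUPI with fixed $N$. Flitney (2008) solves cases with three and four players. Baek and Bernhardsson (2010) and Mohlin et al. (2012) compute equilibria by guessing the equilibrium payoff and solving for one probability at a time. We use the same construction and prove the monotonicity that justifies it. Rapoport, Otsubo, Kim and Stein (2009) and Houba, van der Laan and Veldhuizen (2011) study the auction version. Pigolotti, Bernhardsson, Juul, Galster and Vivo (2012) and Mohlin, Östling and Wang (2015) treat it with Poisson participation, and the latter prove uniqueness in that case. Scarsini, Solan and Vieille (2010) allow several bids per player, which we do not. Mohlin, Östling and Wang (2020), the published successor of the 2012 paper, relate imitation of winners to the replicator dynamic.

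Fictitious play need not converge (Shapley, 1964). Convergence is known in special classes, including zero-sum games (Robinson, 1951), games with identical interests (Monderer and Shapley, 1996) and nondegenerate $2\times n$ games (Berger, 2005). We borrow the use of the maximal payoff as a Lyapunov function from work on zero-sum games (Hofbauer, 1995; Harris, 1998), although the reason it decreases here is different. The passage to discrete time uses Benaïm, Hofbauer and Sorin (2005), with approximate best responses as in Leslie and Collins (2006).

## 2 The LUPI Game

There are $N\ge3$ players, and the available numbers are the positive integers up to $K$, where $2\le K\le\infty$. If the lowest number chosen exactly once is $k$, the player who chose it earns $V_k$, where
$$V_1\ge V_2\ge\dots>0 .$$
Everyone else earns zero. If no number is unique, nobody wins. LUPI is the case $V_k\equiv1$. In an auction, $V_k$ is the gain from buying the object at the $k$th lowest price.

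Write $m=N-1$ and $r=N-2$. Let $p_i$ be the probability that an opponent chooses $i$, and let $T_k=1-\sum_{i<k}p_i$. We allow $\sum_ip_i<1$, in which case the missing mass is the probability of staying out. Let $[z^n]A$, or $A_n$, denote the coefficient of $z^n$ in a power series $A$. Define
$$f(x)=e^x-x,\qquad G_k(z)=e^{T_{k+1}z}\prod_{i<k}f(p_iz).$$
Number $k$ wins if no opponent chooses it and no lower number is chosen exactly once. By the multinomial formula, this has probability
$$\pi_k(p)=m!\,[z^m]G_k=\phi_k(T_{k+1}),\qquad\text{where }\ \phi_k(y)=m!\,[z^m]\,e^{yz}\prod_{i<k}f(p_iz).$$
The polynomial $\phi_k$ is strictly increasing for $y\ge0$. A probability vector $p$ is a *symmetric equilibrium with value* $u$ if $V_k\pi_k(p)\le u$ for all $k$, with equality whenever $p_k>0$.

We regard $\pi_k$ as a function of $p_1,\dots,p_k$ and put $M_{kj}=-\partial\pi_k/\partial p_j$. This measures the harm done to $k$ by extra play on $j$. It is zero for $j>k$, and
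$$M_{kk}=m!\,[z^r]G_k,\qquad M_{kj}=m!\,[z^r]\frac{(1-p_jz)\,G_k(z)}{f(p_jz)}\quad(j<k).\tag{1}$$
Note that $M_{kk}/m$ is the probability that $k$ wins against $r$ opponents, and that $f(x)-(1-x)=e^x-1$. Hence
$$mT_{k+1}^{\,r}\le M_{kk}\le m,\qquad M_{kk}-M_{kj}\ge mp_j^{\,r}\quad(j<k).\tag{2}$$

### 2.1 Failure of Stability

LUPI is stable if $v'Mv\ge0$ at every state and for every $v$ whose coordinates sum to zero.

**Example 1** *LUPI is not stable if $K\ge50$ and $N$ is sufficiently large.*

To see this, let $p_i=3/r$ for $i\le49$ and put the remaining mass on 50. As $N\to\infty$, the counts on the first 49 numbers become independent Poisson variables with mean 3. Put $\theta=1-3e^{-3}$ and $\xi=2/(e^3-3)$. Then
$$M_{kk}/m\to e^{-3}\theta^{k-1},\qquad M_{kj}/m\to-\xi e^{-3}\theta^{k-1}\qquad(j<k\le49),$$
and row 50 of $M/m$ tends to zero.

Take $v_k=\theta^{-(k-1)/2}$ for $k\le49$, let $v_{50}=-\sum_{k\le49}v_k$, and let any other coordinates be zero. With $\chi=\xi\sqrt\theta/(1-\sqrt\theta)=1.389\ldots$, we get
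$$\lim_{N\to\infty}\frac{e^3\,v'Mv}{m}=\sum_{k=1}^{49}\Big(1-\xi\sum_{s=1}^{k-1}\theta^{s/2}\Big)\le49(1-\chi)+\frac{\chi}{1-\sqrt\theta}<-1 .$$

### 2.2 Two Counting Inequalities

Consider a series
$$A(z)=e^{x_0z}\prod_{i\in I}f(x_iz),$$
where $I$ is finite, $x_0\ge0$, and $x_i>0$ for $i\in I$. We call $0$ the *free cell* and the elements of $I$ the *restricted cells*.

A *configuration* $X$ assigns a count $X_i\in\{0,1,\dots\}$ to each cell. It has size $|X|=\sum_iX_i$ and weight $\mu(X)=\prod_ix_i^{X_i}/X_i!$. It is *admissible* if no restricted cell has count one. Thus $A_n$ is the total weight of the admissible configurations of size $n$. Sums over $X$ below run over admissible configurations.

Let $d(X)$ and $t(X)$ be the numbers of restricted cells with counts two and three. Let $W(X)$ be the total count in restricted cells whose count is at least three. Then $|X|=X_0+W+2d$ and $W\ge3t$. If $e_i$ denotes a unit vector, we also have
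$$x_i\,\mu(X)=(X_i+1)\,\mu(X+e_i).\tag{3}$$

The first lemma bounds the growth of the coefficients from above, however many cells there are.

**Lemma 1** *Let $\sigma=\sum_{i\in I}x_i$. For $n\ge1$,*
$$(n-2)A_n\le\big(x_0+\tfrac32\sigma\big)A_{n-1}.$$
*If $|I|=1$, the factor $\frac32$ can be replaced by $1$.*

**Proof.** By (3),
$$\big(x_0+\tfrac32\sigma\big)A_{n-1}=\sum_{|X|=n}\mu(X)\big(X_0+\tfrac32W\big)+\tfrac32\sum_Y\mu(Y),$$
where $Y$ runs over the configurations of size $n$ in which exactly one restricted cell has count one.

Take an admissible $X$ of size $n$ and an ordered pair $(i,i')$ of distinct restricted cells with count two. Then $Y=X+e_i-e_{i'}$ appears in the last sum. It has $t(X)+1$ restricted cells with count three, and it arises in this way once for each of them. Its weight is $\frac23(x_i/x_{i'})\mu(X)$. Since $x_i/x_{i'}+x_{i'}/x_i\ge2$, we obtain
$$\tfrac32\sum_Y\mu(Y)\ge\sum_{|X|=n}\mu(X)\,\frac{d(d-1)}{t+1}.$$

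For integers, $(d-t-1)(d-t-2)\ge0$. This rearranges to $d(d-1)/(t+1)\ge2d-2-t$. The total coefficient of $\mu(X)$ is therefore at least
$$X_0+\tfrac32W+2d-2-t\ge n-2 .$$

If $|I|=1$ then $d\le1$, and (3) gives $(x_0+\sigma)A_{n-1}\ge\sum_{|X|=n}\mu(X)(X_0+W)\ge(n-2)A_n$. Q.E.D.

For a bound in the other direction, small restricted cells must be discounted. Define the *effective mass*
$$\lambda(A)=x_0+\sum_{i\in I}\min\{x_i,x_i^2\}.$$

**Lemma 2** *For $n\ge2$,*
$$nA_n\ge\Big(\lambda(A)-\frac{n-1}4\Big)A_{n-2}.$$

**Proof.** Put
$$o(X)=x_0+\sum_{i\in I:\,X_i>0}x_i,\qquad \bar o(X)=\sum_{i\in I:\,X_i=0}x_i^2 .$$
Then $o+\bar o\ge\lambda(A)$. Writing $n=(X_0+W)+2d$ and using (3) gives
$$nA_n=\sum_{|X|=n-1}\mu(X)\,o(X)+\sum_{|X|=n-2}\mu(X)\,\bar o(X).$$
Adding one to the free cell or to an occupied cell leaves $o$ unchanged. So (3) also gives
$$\sum_{|X|=n-2}\mu\,o^2=\sum_{|X|=n-1}\mu\,o\,(X_0+W)\le(n-1)\sum_{|X|=n-1}\mu\,o .$$
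Hence $nA_n\ge\sum_{|X|=n-2}\mu\,\big(\bar o+o^2/(n-1)\big)$. Finally, $o^2/(n-1)\ge o-(n-1)/4$. Q.E.D.

### 2.3 Crowding

Call $k$ a *record* at $p$ if $p_k>0$ and $\pi_k\ge\pi_i$ for all $i<k$. Since prizes are nonincreasing, every best response with positive mass is a record.

Replacing a factor $f(p_jz)$ by $e^{p_jz}$ cannot lower any coefficient. Hence $\pi_k\le\phi_i(T_i-p_k)$ for $i<k$, while $\pi_i=\phi_i(T_i-p_i)$. It follows that
$$p_i\ge p_k\quad\text{whenever $k$ is a record and } i<k.\tag{4}$$

In the next two lemmas, $j<l<k$ and both $l$ and $k$ are records. We measure mass in units of $p_l$ and write
$$x_i=\frac{p_i}{p_l},\qquad a=x_j,\qquad B(z)=\frac{G_k(z/p_l)}{f(az)f(z)} .$$
By (4), $x_i\ge1$ for all $i<l$. In particular $a\ge1$. The series $B$ has the form studied in Section 2.2. Its free cell has mass $T_{k+1}/p_l$, and its restricted cells are the numbers below $k$ other than $j$ and $l$.

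**Lemma 3** *If $r\ge4$ and $M_{lj}>0$, then*
$$\lambda(B)\ge\tfrac23(r-2)a-\tfrac45 .$$
*If in addition $l\le3$, the right side can be increased by $\frac13$.*

**Proof.** Let $\sigma=\sum_{i<l,\,i\ne j}x_i$ and $\tau=T_{l+1}/p_l$.

*Step 1: total mass.* Put $A=e^{\tau z}\prod_{i<l,\,i\ne j}f(x_iz)$. By (1), $M_{lj}>0$ means that $A_r>aA_{r-1}$. Lemma 1 then gives
$$\sigma+\tfrac23\tau\ge\tfrac23(r-2)a.\tag{5}$$
If $l=3$, it gives $\sigma+\tau\ge(r-2)a$, and we have $\sigma\ge1$. If $l=2$, then $A=e^{\tau z}$ and so $\tau>ra$. In both cases we may add $\frac13$ to the right side of (5).

*Step 2: reduction to a bound on small cells.* List as $y_1,\dots,y_q$ those $x_i$ with $l<i<k$ and $x_i<\frac23$. Put
$$\beta_s=\tfrac56y_s\big(1-\tfrac32y_s\big).$$
Then $0<\beta_s<y_s$ and $y_s^2=\frac23y_s-\frac45\beta_s$. We claim that
$$x_k+\sum_s\beta_s\le1.\tag{6}$$
Since $\min\{x,x^2\}\ge\frac23x$ for $x\ge\frac23$, the claim implies
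$$\lambda(B)\ge\sigma+\tfrac23(\tau-x_k)-\tfrac45\sum_s\beta_s\ge\sigma+\tfrac23\tau-\tfrac45 .$$
Together with Step 1, this proves the lemma.

*Step 3: an interpolation between $l$ and $k$.* Suppose that (6) fails. For $0\le t\le q$ define
$$\tau_t=\tau-\sum_{s\le t}(y_s-\beta_s),\qquad Q_t=\prod_{i<l}f(x_iz)\prod_{s\le t}f(y_sz),\qquad P_t=[z^m]\,e^{\tau_tz}Q_t .$$
Let $R=\tau-x_k-\sum_sy_s\ge0$. Then, for every $t$,
$$\tau_t\ge\tau_q=R+x_k+\sum_s\beta_s>R+1.\tag{7}$$

We have $P_0=[z^m]G_l(z/p_l)$. The coefficients of $G_k(z/p_l)$ are at most those of $e^{(R+1)z}Q_q$, so $[z^m]G_k(z/p_l)<P_q$. It is therefore enough to show that $P_t\le P_{t-1}$ for $1\le t\le q$. That gives $\pi_k<\pi_l$, which is impossible because $k$ is a record.

*Step 4: the interpolation is nonincreasing.* Fix $t$ and put
$$\omega=\tau_t+y_t=\tau_{t-1}+\beta_t,\qquad \psi(y)=[z^m]\,e^{yz}Q_{t-1}.$$
The polynomial $\psi$ is convex for $y\ge0$. Thus
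$$P_t=\psi(\omega)-y_t\psi'(\omega-y_t),\qquad P_{t-1}=\psi(\omega-\beta_t)\ge\psi(\omega)-\beta_t\psi'(\omega).$$
So it suffices to prove
$$\frac{\psi'(\omega-y_t)}{\psi'(\omega)}\ge\tfrac56\big(1-\tfrac32y_t\big).\tag{8}$$

Let $C=e^{\omega z}Q_{t-1}$. Draw an admissible configuration of size $r$ for $C$, with probability proportional to its weight. The left side of (8) equals $\mathbb E[(1-y_t/\omega)^{X_0}]$, and
$$\mathbb E[X_0(X_0-1)]=\omega^2\,C_{r-2}/C_r .$$
By (7), $\tau_{t-1}\ge\max\{1,\sum_s\beta_s\}$. Using this, (5) and $a\ge1$, we find
$$\lambda(C)\ge\sigma+\tfrac23\tau+a+\tfrac13\tau_{t-1}-\tfrac2{15}\sum_{s<t}\beta_s\ge\tfrac23(r-2)+\tfrac65 .$$
Lemma 2 now gives $C_{r-2}\le\frac{12}5C_r$.

By Jensen's inequality, $\mathbb E[X_0](\mathbb E[X_0]-1)\le\frac{12}5\omega^2$. Since $\omega\ge1$ and $\frac{15}7\cdot\frac87>\frac{12}5$, it follows that $\mathbb E[X_0]\le\frac{15}7\omega$. The inequalities of Jensen and Bernoulli then yield
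$$\mathbb E\big[(1-y_t/\omega)^{X_0}\big]\ge(1-y_t/\omega)^{15\omega/7}\ge(1-y_t)^{15/7}.$$

With $x=1-y_t$, it remains to check that $x^{15/7}-\frac54x+\frac5{12}\ge0$. The minimum over $x\ge0$ is attained at $x^*=(7/12)^{7/8}$ and equals $\frac23\big(\frac58-x^*\big)$. This is positive, because $(7/12)^7<0.023<(5/8)^8$. Q.E.D.

The next lemma is the central comparison.

**Lemma 4** *Let $j<l<k$, where $l$ and $k$ are records. If $M_{lj}>0$, then $M_{kj}\le M_{kl}$.*

**Proof.** Put $b_n=B_{r-n}$, with $b_n=0$ for $n>r$. By (1), $M_{kl}-M_{kj}$ is a positive multiple of $\sum_nb_n\Gamma_n$, where
$$\Gamma(z)=f(az)(1-z)-f(z)(1-az)=(a-1)\sum_{n\ge1}\gamma_n\frac{z^n}{n!}.$$
With $h_n=1+a+\dots+a^n$, the coefficients are
$$\gamma_1=1,\qquad\gamma_2=a+1,\qquad\gamma_n=h_{n-1}-na\,h_{n-3}\quad(n\ge3).$$
Since $\gamma_3=(a-1)^2$, the lemma holds for $r\le3$.

For larger $r$ we show that the odd terms and the even terms each have a nonnegative sum. By Lemma 2,
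$$b_{n+2}\le\frac{r-n}{\lambda(B)-(r-n-1)/4}\;b_n\qquad(1\le n\le r-2),\tag{9}$$
provided the denominator is positive. The four cases $4\le r\le7$ are treated in Appendix A. Assume now that $r\ge8$, and put $\nu=(8a-3)/5\ge1$.

By Lemma 3, the denominator in (9) is at least
$$\tfrac5{12}\big[(r-2)(\nu-1)+r-4.52+0.6\,n\big].$$
The bracket is at least $\nu(r-4)$ for $n\ge1$, and at least $\nu(r-3)$ for $n\ge3$. Since $(r-1)/(r-4)\le\frac74$, we obtain
$$b_{n+2}\le\frac{4.2}{\nu}\,b_n\quad(n=1,2),\qquad b_{n+2}\le\frac{2.4}{\nu}\,b_n\quad(n\ge3).\tag{10}$$

**(a)** Suppose $a\ge3$. Then $\nu\ge4.2$, so $b_{n+2}\le b_n$ for all $n\ge1$. By Abel summation it suffices that the partial sums of $\Gamma_n$ be nonnegative within each parity class. We have $\Gamma_1=a-1>0$, and for $n\ge2$,
$$\Gamma_n=\Big(\frac{a^n}{n!}-\frac{a^{n-1}}{(n-1)!}\Big)+\frac{na-1}{n!}.$$
The expression in parentheses also gives $\Gamma_1$.

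Let $s_L=\sum_{i=0}^L(-a)^i/i!$. By Taylor's theorem, $s_L\ge e^{-a}$ for even $L$ and $s_L\le e^{-a}$ for odd $L$. Summed over a parity class up to $L$, the parentheses give $s_L-1$ in the even case and $-s_L$ in the odd case. Both are at least $-1$. The terms $(na-1)/n!$ are positive, and they exceed one for $n=2$ and $n=3$. So all partial sums are nonnegative.

**(b)** Suppose $1\le a\le3$. The mean of a finite geometric progression is at most the mean of its end terms. Hence
$$h_{n-1}=a^{n-1}+1+ah_{n-3}\ge\frac n{n-2}\,ah_{n-3},\qquad\text{so}\qquad-\gamma_n\le\frac{n(n-3)}{n-2}\,ah_{n-3}.$$
For the same reason $h_{n-3}\le\frac{n-2}2(a^{n-3}+1)$, which we use for odd $n$. For even $n$ we use
$$h_{n-3}=(a+1)(1+a^2+\dots+a^{n-4})\le(a+1)\,\frac{n-2}4\,(a^{n-4}+1).$$
Define
$$\Phi(y)=\sum_{n\ge5\text{ odd}}\frac{n-3}{(n-1)!}\,y^{(n-3)/2}=\frac y{12}+\frac{y^2}{180}+\frac{y^3}{6720}+\cdots,$$
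$$\Psi(y)=\sum_{n\ge4\text{ even}}\frac{n-3}{(n-1)!}\,y^{(n-4)/2}=\frac16+\frac y{40}+\frac{y^2}{1008}+\cdots,$$
and, for $F\in\{\Phi,\Psi\}$,
$$J_F=\frac{2.1\,a}{\nu}\Big[F\Big(\frac{2.4\,a^2}{\nu}\Big)+F\Big(\frac{2.4}{\nu}\Big)\Big].$$
The bounds on $\gamma_n$, together with (10), give
$$\sum_{n\text{ odd}}\frac{b_n\gamma_n}{n!}\ge b_1(1-J_\Phi),\qquad\s\sum_{n\text{ even}}\frac{b_n\gamma_n}{n!}\ge\frac{a+1}2\,b_2(1-J_\Psi).$$

Since $a=(5\nu+3)/8$, each $J_F$ is a sum of integer powers of $\nu$ with nonnegative coefficients. It is therefore convex in $\nu$, and we only need to check $a=1$ and $a=3$. For $0\le y\le36/7$, each term of $\Phi$ or $\Psi$ after the third is at most a tenth of the preceding term. The displayed terms therefore give the following bounds.

- At $a=1$, both $\Phi(2.4)$ and $\Psi(2.4)$ are below $0.235$. So $J_F<4.2\times0.235<1$.
- At $a=3$, we have $\Phi(36/7)+\Phi(4/7)<0.65$ and $\Psi(36/7)+\Psi(4/7)<0.52$. So $J_F<1.5\times0.65<1$.

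Q.E.D.

We can now construct the weights on which both uniqueness and convergence depend.

**Proposition 1** *Let $S$ be a finite, nonempty set of records at $p$. Let $k=\max S$ and $c=M_{kk}$. There are weights $w_i>0$ for $i\in S$, with $w_k=1$, such that the numbers $c_j=\sum_{i\in S}w_iM_{ij}$ satisfy*
$$c_j=c\quad\text{if }j\in S,\qquad c_j<c\quad\text{if }j\notin S\text{ and }p_j>0.$$

**Proof.** If $j>k$ and $p_j>0$, then $c_j=0<c$ by (2). Setting $w_k=1$ gives $c_k=c$.

We continue downwards. Fix $j<k$, and suppose that positive weights have been chosen for the members of $S$ above $j$, with $c_i=c$ for each of them. Let $l$ be the least member of $S$ above $j$ with $M_{lj}>0$. If there is none, let $l=k$. For $i\in S$ we then have:

- $M_{ij}\le0$ if $j<i<l$, by the choice of $l$;
- $M_{ij}<M_{il}$ if $i=l$, by (2) and (4);
- $M_{ij}\le M_{il}$ if $i>l$, by Lemma 4.

Consequently,
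$$\sum_{i\in S,\,i>j}w_iM_{ij}<\sum_{i\in S,\,i\ge l}w_iM_{il}=c .$$
If $j\notin S$, this says that $c_j<c$. If $j\in S$, then $M_{jj}>0$ because $T_{j+1}\ge p_k>0$. So there is a positive $w_j$ that makes $c_j=c$. Q.E.D.

### 2.4 Uniqueness

For a candidate value $u\in(0,V_1)$, construct $p(u)$ one number at a time. Start from $T_1=1$. Given $p_1(u),\dots,p_{k-1}(u)$, let $T_{k+1}(u)$ be the point of $[0,T_k(u)]$ at which $V_k\phi_k$ is closest to $u$. Set $p_k(u)=T_k(u)-T_{k+1}(u)$. Then
$$p_k(u)>0\ \Rightarrow\ V_k\pi_k\ge u,\qquad T_{k+1}(u)>0\ \Rightarrow\ V_k\pi_k\le u.\tag{11}$$
Each $p_k(\cdot)$ is continuous and semialgebraic, and $p_1(u)>0$. Call $u$ *$k$-feasible* if $V_i\pi_i(p(u))\le u$ for all $i\le k$.

**Lemma 5** *If $u$ is $k$-feasible and $u<u'<V_1$, then*
$$T_{k+1}(u')\ge\frac{u'-u}{mV_1}.$$

**Proof.** We use induction on $k$, the case $k=0$ being trivial. By the induction hypothesis, $T_k(s)>0$ for all $s\in(u,u']$. By (11), these values $s$ are $(k-1)$-feasible.

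Put $g(s)=V_k\pi_k(p(s))-s$. Since all functions involved are semialgebraic, finitely many points divide $(u,u')$ into open intervals on which $p_1,\dots,p_k$, $T_{k+1}$ and $g$ are continuously differentiable and have constant signs.

Consider one such interval. By (11), the set $S=\{i\le k:p_i(s)>0\}$ consists of records, and $V_i\pi_i=s$ for its members below $k$. Proposition 1 gives
$$\sum_{i\in S}w_i\frac{d\pi_i}{ds}=-\sum_{j\in S}c_j\frac{dp_j}{ds}=c\,\frac{dT_{k+1}}{ds}.\tag{12}$$

Suppose that $T_{k+1}=0$ on the interval. Then $k\in S$ and $g\ge0$. Also (12) gives $d\pi_k/ds\le0$, so $g'\le-1$. By (11), these are the only intervals on which $g$ can be positive. Since $g$ is continuous and $g(u)\le0$, it follows that $g\le0$ on all of $[u,u']$. But then $g\equiv0$ on our interval, which contradicts $g'\le-1$.

Thus $T_{k+1}>0$ on every interval, and $V_i\pi_i=s$ for all $i\in S$. The left side of (12) is then at least $1/V_1$. Since $0\le c\le m$ by (2), we get $dT_{k+1}/ds\ge1/(mV_1)$. Integrating proves the lemma. Q.E.D.

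**Proposition 2** *For every $N\ge3$, every $2\le K\le\infty$, and all positive nonincreasing prizes, the game has exactly one symmetric equilibrium. For finite $K$, the same holds if each player may instead stay out and receive a fixed payoff $u_0>0$.*

**Proof.** Consider a symmetric equilibrium with value $u$ in which some number is used. That number wins with probability less than one, so $u<V_1$. Any other number wins when all opponents choose that one, so $u>0$. Because each $\phi_k$ is strictly increasing, induction on $k$ shows that the equilibrium is $p(u)$. Moreover, $u$ is $k$-feasible for every available $k$.

If two equilibria had values $u<u'$, Lemma 5 would give
$$\sum_kp_k(u')\le1-\frac{u'-u}{mV_1}<1 .$$
This is impossible without an outside option. It is also impossible with one, since nobody stays out when $u'>u\ge u_0$. Finally, everyone staying out is an equilibrium only if $u_0\ge V_1$, and in that case no number is used in any symmetric equilibrium. This proves uniqueness.

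For finite $K$, existence follows from the theorem of Nash (1951) that a finite symmetric game has a symmetric equilibrium. To pass to $K=\infty$, take an equilibrium of a finite version without an outside option. Fix $k$ with $T_k>0$ and put $h=p_k/T_k$. Condition on there being no unique number below $k$ and on $n$ opponents choosing $k$ or more. Choosing $k$ then wins with probability $(1-h)^n$. By symmetry, drawing from $p$ conditional on being at least $k$ wins with probability at most $1/(n+1)$, and the prize is at most $V_k$.

If $h<1/(2m)$, the first choice is strictly better for $1\le n\le m$ and weakly better for $n=0$. Since $n=m$ has positive probability, this contradicts equilibrium. Hence $T_k\le(1-\frac1{2m})^{k-1}$, uniformly in $K$. As $K\to\infty$, a subsequence of these equilibria therefore converges to a probability vector. The limit is an equilibrium, since each $\pi_k$ depends continuously on finitely many coordinates. Q.E.D.

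For finite $K$ and no outside option, Lemma 5 also shows that $u$ is $K$-feasible exactly when it is at least the equilibrium value. That value can therefore be found by bisection.

## 3 Learning Theory

From now on $K$ is finite and there is no outside option. The $N$ players are drawn from a single population with state $p$ in the simplex $\Delta$. Let $p^*$ be the symmetric equilibrium, let $BR(p)\subseteq\Delta$ be the set of best responses to $p$, and let
$$U(p)=\max_kV_k\pi_k(p).$$

### 3.1 The Best Response Dynamic

Under the best response dynamic, revising agents switch to numbers with the highest current payoff:
$$\dot p\in BR(p)-p.\tag{13}$$
The correspondence $BR$ has a closed graph and nonempty convex values. Solutions therefore exist from every initial state, and they are Lipschitz continuous.

**Proposition 3** *Along every solution of (13), for almost every $t$, we have $\frac d{dt}U(p(t))\le0$, with strict inequality if $p(t)\ne p^*$. The equilibrium $p^*$ is the unique minimizer of $U$ on $\Delta$, and $U$ has no other local minimizer.*

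**Proof.** At almost every $t>0$, both $p$ and $U(p)$ are differentiable and $q=p+\dot p$ belongs to $BR(p)$. Fix such a $t$.

A coordinate with $p_j(t)=0$ is at a minimum, so $\dot p_j=0$ and $q_j=0$. Hence $q$ is supported on the set $S$ of best responses with positive mass. These are records.

For $i\in S$, the nonnegative function $U-V_i\pi_i$ vanishes at $t$. Therefore $V_i\dot\pi_i=\dot U$. With the weights of Proposition 1,
$$\dot U\sum_{i\in S}\frac{w_i}{V_i}=\sum_{i\in S}w_i\dot\pi_i=-\sum_jc_j(q_j-p_j)=-\sum_{j\notin S}(c-c_j)\,p_j .$$
The right side is negative unless $p$ is supported on $S$. In that case it is zero, and $p=p^*$ by Proposition 2.

A solution that starts at $p\ne p^*$ thus lowers $U$ immediately, so $p$ is not a local minimizer. Since $U$ attains its minimum on $\Delta$, the minimizer is $p^*$. Q.E.D.

Among all strategies that a population might use in common, the equilibrium is therefore the one that leaves least to a fully informed opponent.

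### 3.2 Fictitious Play

Consider a sequence in $\Delta$ satisfying
$$p^{t+1}=(1-\alpha_t)p^t+\alpha_tq^t,\qquad\sum_kq_k^tV_k\pi_k(p^t)\ge U(p^t)-\varepsilon_t.\tag{14}$$
Here $q^t\in\Delta$ and $\varepsilon_t\to0$, and the step sizes $\alpha_t\in(0,1]$ satisfy $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$.

Single-population fictitious play is the case $\alpha_t=1/(t+1)$ and $\varepsilon_t=0$. There $p^t$ is the common belief, formed from a prior and the pooled record of past choices, and $q^t$ is the distribution of current choices. Ties may be broken in any way.

**Proposition 4** *For every $N\ge3$, finite $K\ge2$ and positive nonincreasing prizes, every solution of (13) and every sequence satisfying (14) converges to $p^*$.*

**Proof.** By compactness and continuity of payoffs, the distance from $(p^t,q^t)$ to the graph of $BR$ tends to zero. The linear interpolation of (14), with time steps $\alpha_t$, is therefore a bounded perturbed solution of (13) in the sense of Benaïm et al. (2005). So is any exact solution.

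By their Theorem 3.6 and Lemma 3.5, the limit set $L$ of a bounded perturbed solution is nonempty, compact and invariant. Invariance means that through each point of $L$ there is a solution of (13), defined for all real times, that stays in $L$.

Let $\bar p$ maximize $U$ on $L$, and take such a solution with $p(0)=\bar p$. On $[-1,0]$ the function $U(p(t))$ is nonincreasing and at most $U(\bar p)$, so it is constant. By Proposition 3, $p(t)=p^*$ for almost all $t\in[-1,0]$. Hence $\bar p=p^*$. Since $p^*$ is the unique minimizer of $U$, we conclude that $L=\{p^*\}$. Q.E.D.

### 3.3 Learning from Winning Numbers

Fictitious play requires data on everyone's choices. Mohlin et al. (2012) emphasize that players in LUPI may see only the winner. The following variant of their imitation rule respects that restriction.

All agents share a vector of attractions, which is initially strictly positive. Stage $t$ lasts $t^3$ rounds. During it, agents choose independently with probabilities $p^t$ proportional to the attractions. Let $Z_k^t$ be the total prize money won by number $k$ in the stage. At the end of the stage, one unit is added to the attraction of the lowest number that maximizes $Z_k^t/p_k^t$.

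Agents thus imitate the number that has done best relative to their own propensity to play it. They need not know $N$, or even the rule that determines the winner.

**Proposition 5** *For every $N\ge3$, finite $K\ge2$ and positive nonincreasing prizes, the mixed strategy $p^t$ under this rule converges to $p^*$ almost surely.*

**Proof.** Let $\bar A$ be the sum of the initial attractions. The update has the form in (14) with $\alpha_t=1/(\bar A+t)$. Moreover $p_k^t\ge\delta/t$ for some constant $\delta>0$.

In each round, $k$ wins with probability $Np_k^t\pi_k(p^t)$. Conditional on earlier stages, $Z_k^t/(Np_k^tt^3)$ therefore has mean $V_k\pi_k(p^t)$ and variance at most $V_1^2/(\delta t^2)$. By Chebyshev's inequality and the Borel–Cantelli lemma, the errors in these payoff estimates tend to zero almost surely. Hence (14) holds with $\varepsilon_t\to0$ almost surely, and Proposition 4 applies. Q.E.D.

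## 4 Concluding Discussion

Uniqueness of the symmetric equilibrium in LUPI does not depend on Poisson participation, on a large population, or on a constant prize. With finitely many numbers, a population of best responders finds this equilibrium even though the game need not be stable.

The results have limits. Asymmetric equilibria exist, and we do not study learning in which players keep separate beliefs about named opponents. Our convergence results are asymptotic, so they do not explain the speed of adjustment in the data. We also do not prove convergence of the replicator dynamic that arises from the imitation rule of Mohlin et al. (2012). That rule reinforces every winner and differs from the one in Section 3.3.

## 5 Appendix A: Six to Nine Players

We complete the proof of Lemma 4 for $4\le r\le7$, keeping its notation.

First we check that $\lambda(B)\ge\kappa_ra$, with $\kappa_r$ as in Table 1.

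- For $r=7$, Lemma 3 gives $\lambda(B)\ge(\frac{10}3-\frac45)a=\frac{38}{15}a$.
- For $r\le6$ and $l\le3$, it gives $\lambda(B)\ge\frac23(r-2.7)a\ge\kappa_ra$.
- For $r\le6$ and $l\ge4$, at least two restricted cells of $B$ have $x_i\ge1$. Then $\lambda(B)\ge2$, so $\frac45\le\frac25\lambda(B)$. Lemma 3 now gives $\lambda(B)\ge\frac{10}{21}(r-2)a\ge\kappa_ra$.

Since $a\ge1$, inequality (9) implies $ab_{n+2}\le\rho_nb_n$, where
$$\rho_n=\frac{r-n}{\kappa_r-(r-n-1)/4}\quad(1\le n\le r-2),\qquad\rho_n=0\quad(n>r-2).$$

Next let $\eta=a+1/a\ge2$. Expanding the coefficients gives
$$\begin{aligned}
\gamma_4&=a(a+1)(\eta-4)\ge-2a(a+1),\\
\gamma_5&=a^2(\eta^2-4\eta-6)\ge-10a^2,\\
\gamma_6&=a^2(a+1)(\eta^2-6\eta-1)\ge-10a^2(a+1),\\
\gamma_7&=a^3(\eta^3-6\eta^2-9\eta+6)\ge-66a^3 .
\end{aligned}$$
For the last line, the minimum of the cubic over $\eta\ge2$ is $-28-14\sqrt7$, attained at $\eta=2+\sqrt7$.

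It follows that the odd terms of $\sum_nb_n\gamma_n/n!$ sum to at least $b_1(1-J_{\rm odd})$, and the even terms to at least $\frac{a+1}2b_2(1-J_{\rm even})$, where
$$J_{\rm odd}=\rho_1\rho_3\Big(\frac1{12}+\frac{11\rho_5}{840}\Big),\qquad J_{\rm even}=\rho_2\Big(\frac16+\frac{\rho_4}{36}\Big).$$

**Table 1. Bounds for six to nine players**

| $r$ | $\kappa_r$ | $\rho_1$ | $\rho_2$ | $\rho_3$ | $\rho_4$ | $\rho_5$ | $J_{\rm odd}\le$ | $J_{\rm even}\le$ |
|---|---|---|---|---|---|---|---|---|
| 4 | 4/5 | 10 | 40/11 | 0 | 0 | 0 | 0 | 0.61 |
| 5 | 7/5 | 80/13 | 10/3 | 40/23 | 0 | 0 | 0.892 | 0.56 |
| 6 | 19/10 | 50/9 | 80/23 | 15/7 | 40/33 | 0 | 0.993 | 0.70 |
| 7 | 38/15 | 360/77 | 75/23 | 240/107 | 90/61 | 120/137 | 0.995 | 0.68 |

Both quantities are below one in every row. Q.E.D.

## 6 Appendix B: Poisson LUPI

For finite $K$, the learning results also hold when the number of players is Poisson distributed with mean $n>0$. In that case $\pi_k=e^{-n}G_k(n)$, and
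$$M_{kk}=n\pi_k,\qquad M_{kj}=n\pi_k\,\zeta(np_j)\quad(j<k),\qquad\text{where }\ \zeta(x)=\frac{1-x}{e^x-x}.$$
Thus $0<M_{kk}\le n$, and $M_{kj}<M_{kk}$ whenever $j<k$ and $p_j>0$. Property (4) holds as before.

Lemma 4 is now immediate. If $M_{lj}>0$, then $np_l\le np_j<1$, and $\zeta$ is decreasing on $[0,1]$. Proposition 1 follows with the same proof.

In Lemma 5, replace $m$ by $\max\{n,1\}$. The functions $p_k(u)$ are built from finitely many exponentials, logarithms and truncations, and are piecewise analytic on compact subintervals of $(0,V_1)$. This gives the finite division into intervals that the proof requires, so the equilibrium is unique. The proofs of Propositions 3–5 then apply with $n$ in place of $N$.
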